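# Lyapunov exponents and critical correlations in ergodic quantum spin chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-range spin chains which are quadratic in Fermi operators. The couplings form an arbitrary real, bounded, ergodic sequence, with those of longest range bounded away from zero. For isotropic chains and Lebesgue almost every external field, we prove that the ground state correlators $\langle\sigma^x_0\sigma^x_n\rangle_g$, $\langle\sigma^y_0\sigma^y_n\rangle_g$ and $\langle\prod_{l=0}^{n-1}\sigma^z_l\rangle_g$ have modulus at most $n^{-R/2+o(1)}$ in probability. Here $2R$ is the number of vanishing Lyapunov exponents at the Fermi energy. The exponent is attained by the largest of finitely many correlators which differ from these only near the two ends. For nearest-neighbour chains with $R=1$ it is attained by $\langle\sigma^x_0\sigma^x_n\rangle_g$ itself. We also give a criterion which applies at a prescribed field and to anisotropic chains. Amplitudes are not determined.

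---

Universality is the expectation that critical exponents survive changes in the microscopic couplings. It has been tested rigorously mostly in translation invariant models, where exact solutions are available. The question considered here is what remains when the couplings are translation invariant only in distribution.

Hutchinson, Keating and Mezzadri [1] studied isotropic, translation invariant chains which are quadratic in Fermi operators. Using the generalised Fisher–Hartwig theorem [2], they found that spin and string correlators decay like $n^{-R/2}$, where $2R$ is the number of Fermi points. Hutchinson and Jones [3] corrected part of that calculation. Jones and Verresen [4] extended it to anisotropic chains and to a family of string operators. These works also compute amplitudes, and all of them rely on Toeplitz structure.

Less is known without that structure. Sims and Warzel [5] prove exponential decay under localisation assumptions. Gallone and Mastropietro [6] prove universality of energy correlations in weakly quasi-periodic Ising models with Diophantine frequencies. Chelkak, Hongler and Mahfouf [7] express the magnetisation of a layered Ising half-plane through the square root of a Jacobi matrix. In the related orthogonality catastrophe, Gebert, Küttler, Müller and Otte [8] obtain a power-law upper bound at almost every Fermi energy by expanding a determinant in traces.

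We extend the exponent $R/2$ to ergodic isotropic chains at almost every field. No smallness, smoothness, almost periodicity or arithmetic condition is needed. Section 1 defines the chains and states the result. Section 2 reduces it to a criterion on zero-energy solutions, using ideas of Kotani and Simon [9] and of Deift and Simon [10]. Section 3 proves the criterion. There we compare the correlators with a full-line analogue of the determinant in [7]. Its trace expansion converges geometrically, and so gives lower bounds as well as upper bounds.

## 1. A class of ergodic one-dimensional quantum spin chains

Consider Fermi operators $b_j$, $j\in\mathbb Z$, and the Hamiltonian

$$
\mathcal H=\sum_{j,k}\Big(A_{jk}b_j^\dagger b_k+\frac\gamma2B_{jk}(b_j^\dagger b_k^\dagger-b_jb_k)\Big)-2h\sum_jb_j^\dagger b_j, \tag{1}
$$

with $A$ real symmetric and $B$ real antisymmetric. Put $W=A-2h+\gamma B$. We make the following assumptions throughout.

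* The entries of $W$ are uniformly bounded. Their law is stationary and ergodic under $(j,k)\mapsto(j+1,k+1)$.
* There are integers $-L\le\alpha_-<\alpha_+\le L$ such that $W_{jk}=0$ unless $\alpha_-\le k-j\le\alpha_+$.
* The entries $|W_{j,j+\alpha_\pm}|$ are bounded below by a positive constant.

Write $q=\alpha_+-\alpha_-$. When $\gamma=0$ we take $\alpha_\pm=\pm L$.

In all cases considered below, $W$ and $W^T$ almost surely have no kernel in $\ell^2(\mathbb Z)$. Then $W=U|W|$, where $|W|=(W^TW)^{1/2}$ and $U$ is orthogonal. Set $a_j=b_j^\dagger+b_j$ and $\tilde a_j=b_j^\dagger-b_j$. The ground state is the quasi-free state with

$$\langle\tilde a_ja_k\rangle_g=-U_{jk},\qquad \langle a_ja_k\rangle_g=-\langle\tilde a_j\tilde a_k\rangle_g=\delta_{jk}.$$

Let $D_n^\alpha=\det(U_{j,k+\alpha})_{0\le j,k<n}$. The Jordan–Wigner transformation and Wick's theorem give [11]

$$
\Big\langle\prod_{l=0}^{n-1}\sigma_l^z\Big\rangle_g=(-1)^nD_n^0,\qquad
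\langle\sigma_0^x\sigma_n^x\rangle_g=(-1)^nD_n^1,\qquad
\langle\sigma_{-1}^y\sigma_{n-1}^y\rangle_g=(-1)^nD_n^{-1}. \tag{2}
$$

An individual correlator may vanish for reasons unrelated to the exponent. For example, $D_n^0=0$ for odd $n$ in the XX chain at zero field, and $D_n^1=0$ for odd $n$ if only second neighbours are coupled.

We therefore fix any $\rho\ge2L$ and let $\mathcal C_n$ be the largest modulus of a minor of $U$ whose row and column sets both agree with $[0,n)$ except within distance $\rho$ of $0$ and $n$. Equivalently, $\mathcal C_n$ is the largest modulus of a correlator obtained by multiplying the $\sigma^z$ string by operators $a_j,\tilde a_j$ near its ends. It dominates all three quantities in (2).

For $\gamma=0$, the equation $(A-z)f=0$ defines transfer matrices of size $2L$. Conservation of the Wronskian implies that their Lyapunov exponents have the form $\pm\lambda_1(z),\dots,\pm\lambda_L(z)$, with $\lambda_1\ge\dots\ge\lambda_L\ge0$. Define

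$$R=\#\{i:\lambda_i(2h)=0\}.$$

For a translation invariant chain this is the integer $R$ of [1], apart from finitely many values of $h$.

**Theorem 1.** *Let $\gamma=0$. For Lebesgue almost every $h$,*

$$\frac{\log\mathcal C_n}{\log n}\longrightarrow-\frac R2\quad\text{in probability}. \tag{3}$$

*For almost every $h$ with $R=L$, the same limit holds with $|D_n^{\pm L}|$ in place of $\mathcal C_n$. In particular, for a nearest-neighbour chain and almost every $h$ at which the Lyapunov exponent vanishes,*

$$|\langle\sigma_0^x\sigma_n^x\rangle_g|=|\langle\sigma_0^y\sigma_n^y\rangle_g|=n^{-1/2+o(1)}\quad\text{in probability}.$$

Some fields must be excluded. At a band edge of the homogeneous XX chain the Lyapunov exponent vanishes, but the ground state is fully polarised.

## 2. Zero-energy solutions and critical exponents

Let $\mathcal V$ and $\mathcal U$ be the spaces of all real sequences solving $Wv=0$ and $W^Tu=0$ respectively. Both have dimension $q$. We use two conditions.

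**(A)** There are measurable, shift-covariant splittings
$$\mathcal V=\mathcal V^+\oplus\mathcal V^0\oplus\mathcal V^-,\qquad \mathcal U=\mathcal U^+\oplus\mathcal U^0\oplus\mathcal U^-.$$
Elements of $\mathcal V^\pm$ and $\mathcal U^\pm$ are square summable at $\pm\infty$. The spaces $\mathcal V^0,\mathcal U^0$ have dimension $d\ge0$ and carry measurable covariant inner products. Orthonormal bases of these spaces, written as row vectors $v(j),u(j)$, satisfy $\mathbb E|v(0)|^2+\mathbb E|u(0)|^2<\infty$.

**(B)** For some $C$ and all $t>0$,
$$\mathbb E\langle\delta_0,1_{[0,t]}(|W|)\delta_0\rangle\le Ct. \tag{4}$$

Condition (B) also holds for $W^T$, because $W^TW$ and $WW^T$ have the same mean diagonal moments. It excludes $\ell^2$ kernels.

**Theorem 2.** *Let $\gamma$ and $h$ be arbitrary.*

1. *If* (A) *and* (B) *hold, then $\log\mathcal C_n/\log n\to-d/4$ in probability.*
2. *If* (A) *holds with $d=q$, then* (B) *may be omitted, and the same limit also holds for $|D_n^{\alpha_+}|$ and $|D_n^{\alpha_-}|$.*

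The proof is in Section 3. We first apply the theorem.

### 2.1 $\gamma=0$

We deduce Theorem 1 by checking (A), with $d=2R$, and (B) for almost every $E=2h$. Here $\mathcal U=\mathcal V$. Condition (B) holds wherever the integrated density of states has a finite derivative. Oseledets' theorem gives the splitting in (A), with $\mathcal V^0$ the space of zero exponents. It remains to construct the inner product.

Let $G(z)=(A-z)^{-1}$. For almost every $E$, the entrywise limit $\Sigma=\operatorname{Im}G(E+i0)$ exists almost surely. It is covariant and positive semidefinite, and $W\Sigma=0$. Fatou's lemma and (4) give $\mathbb E\Sigma_{00}<\infty$.

Thus $\Sigma_{jk}=v(j)v(k)^T$, where $v$ is a row of independent solutions, unique up to an orthogonal matrix. The ergodic theorem gives $|v(j)|^2=O(|j|)$, so these solutions lie in $\mathcal V^0$. If $\operatorname{rank}\Sigma\ge2R$, declaring them orthonormal proves (A). For Schrödinger operators on a strip this rank inequality is due to Kotani and Simon [9]. We adapt their argument, assuming $R\ge1$.

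Each sum $\lambda_1+\dots+\lambda_i$ is subharmonic in $z$ (cf. [12]) and invariant under conjugation. Uniformly in $w\in\mathbb C$,

$$\int_{\mathbb R}\Big|\log\Big|1+\frac{\epsilon^2}{(E-w)^2}\Big|\Big|\,dE\le C\epsilon .$$

Apply the Riesz representation to the second difference at $E$ and $E\pm i\epsilon$. It shows that $\lambda_i(E+i\epsilon)-\lambda_i(E)$ is $O(\epsilon)$ in $L^1_{\rm loc}(dE)$. By Fatou's lemma, for almost every $E$ there is a sequence $\epsilon\to0$ along which

$$(\lambda_{L-R+1}+\dots+\lambda_L)(E+i\epsilon)=O(\epsilon). \tag{5}$$

At $z=E+i\epsilon$, the solutions which are square summable at $+\infty$ form an $L$-dimensional covariant space, with exponents $-\lambda_L,\dots,-\lambda_1$. For such a solution $\psi$, the vector $\xi=(A-z)(\psi1_{[0,\infty)})$ is supported in $[-L,L)$ and satisfies

$$|\xi|\le C\|\psi\|_{[0,2L)},\qquad G(z)\xi=\psi1_{[0,\infty)}.$$

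Here and below $\|\cdot\|_S$ is the $\ell^2$ norm on $S$. In particular, for fixed $\epsilon$, the norms $\|\psi\|_{[0,\infty)}$ and $\|\psi\|_{[0,2L)}$ are uniformly equivalent.

Let $\nu_1\ge\dots\ge\nu_L$ be the eigenvalues of $\|\psi\|^2_{[0,\infty)}$ relative to $\|\psi\|^2_{[0,2L)}$. In the half-line norms, the shift by $2L$ has singular values $(1-1/\nu_i)^{1/2}$. Submultiplicativity on the $R$th exterior power gives

$$\mathbb E\,\nu_R^{-1}\le4L(\lambda_{L-R+1}+\dots+\lambda_L)(z)=O(\epsilon)$$

along the sequence in (5). The same holds for the corresponding number $\nu_R'$ on $(-\infty,0)$.

The truncated solutions from the two sides are orthogonal, and $\langle\xi,\operatorname{Im}G(z)\xi\rangle=\epsilon\|G(z)\xi\|^2$. Hence the $2R$th largest eigenvalue of $\operatorname{Im}G(z)$ on $[-L,L)$ is at least $C^{-1}\epsilon\min(\nu_R,\nu_R')$. Its reciprocal has bounded expectation along the sequence. Fatou's lemma gives $\operatorname{rank}\Sigma\ge2R$ almost surely, as required. ∎

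### 2.2 $\gamma\neq0$, and prescribed fields

Theorem 2 also covers critical points which an almost-everywhere statement cannot detect.

Let $W^0$ be translation invariant, with a symbol having $d$ zeros on the unit circle, all simple. Put $W_{jk}=p_jW^0_{jk}r_k$, where $(p_j,r_j)$ is any ergodic sequence bounded between positive constants. Independent disorder is allowed. The zero-energy solutions are those of $W^0$ and its transpose, divided by $r$ and $p$ respectively. This gives (A), and (B) follows from the min–max principle on finite sections. Thus $\mathcal C_n=n^{-d/4+o(1)}$ in probability, at every strength of this disorder.

Condition (A) holds with $d=q$ whenever all zero-energy solutions are bounded: use the John ellipsoid of the supremum norm. An example is the XX chain in the random dimer field of [13]. There $W_{j,j\pm1}=1$, and $W_{jj}$ takes the values $0$ and $-2\mu$, with $0<\mu<1$, on consecutive pairs of sites. The origin of the pairing is chosen at random. The transfer matrix across a pair is either $-1$ or the square of a fixed elliptic matrix. Consequently $|\langle\sigma^x_0\sigma^x_n\rangle_g|=n^{-1/2+o(1)}$ in probability.

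## 3. Correlator

We now prove Theorem 2. Replace $W_{jk}$ by $W_{j,k+\alpha_+}$, which shifts the columns of $U$ in the same way. Then

$$W_{jk}=0\quad\text{unless}\quad0\le j-k\le q,$$

and $D_n^{\alpha_+}$ becomes a principal minor. The hypotheses are preserved by transposition and by reflection, followed by such a shift. Each statement below therefore has a transposed and a reflected version. We write $\lesssim$ for an inequality up to a constant.

### 3.1 A single cut

For sequences $w,f$, put $[w,f]_j=\sum_{l\ge j>k}w(l)W_{lk}f(k)$. Then

$$[w,f]_j-[w,f]_{j+1}=w(j)(Wf)(j)-(W^Tw)(j)f(j). \tag{6}$$

On $\mathcal U\times\mathcal V$ this pairing is independent of $j$. It is nondegenerate, because the block of $W$ which defines it is triangular with nonzero diagonal.

By (A), the shift acts on orthonormal bases of $\mathcal V^0$ through an orthogonal cocycle. Apply Birkhoff's theorem to the skew product with Haar measure on $O(d)$. It shows that the averages of $v(j)^Tv(j)$ over $[0,n)$ and $[-n,0)$ converge almost surely to the same matrix. This matrix is positive definite, since the least eigenvalue of $\sum_{k=j}^{j+q-1}v(k)^Tv(k)$ is a positive stationary variable. The same holds for $u$. In particular there are no $\ell^2$ kernels when $d=q$.

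Letting $j\to\pm\infty$ along suitable subsequences gives $[\mathcal U^\pm,\mathcal V^0]=[\mathcal U^0,\mathcal V^\pm]=0$. So the pairing is nondegenerate on $\mathcal U^0\times\mathcal V^0$, and on $(\mathcal U^+\oplus\mathcal U^-)\times(\mathcal V^+\oplus\mathcal V^-)$. By a singular value decomposition we may change bases so that

$$\operatorname{mean}(u^Tu)=\operatorname{mean}(v^Tv)=1,\qquad[u,v]=-c, \tag{7}$$

where $c$ is a positive diagonal matrix.

The values of a sequence $f$ on $[-q,0)$ are those of a unique solution $v\xi+\xi'$, with $\xi\in\mathbb R^d$ and $\xi'\in\mathcal V^+\oplus\mathcal V^-$. We call $(\xi,\xi')$ the *data* of $f$, and measure $\xi'$ by its norm on $[-q,0)$. For $\omega>0$ define quadratic forms by minimising over $f$ with given data:

$$
\begin{aligned}
m_+(\omega)[\xi,\xi']&=\min\big(\|Wf\|^2_{[0,\infty)}+\omega^2\|f\|^2_{[0,\infty)}\big),\\
m_-(\omega)[\xi,\xi']&=\min\big(\|Wf\|^2_{(-\infty,0)}+\omega^2\|f\|^2_{(-\infty,-q)}\big).
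\end{aligned}
$$

**Lemma 3.** *Almost surely, as $\omega\to0$ and uniformly in the data,*

$$m_\pm(\omega)[\xi,\xi']\ge(1-o(1))\,\omega\,\xi^Tc\xi,\qquad m_\pm(\omega)[\xi,0]\le(1+o(1))\,\omega\,\xi^Tc\xi. \tag{8}$$

*Moreover $|\xi'|\lesssim\|Wf\|$ for every $f\in\ell^2(\mathbb Z)$.*

The proof is in Appendix A.

### 3.2 A positive determinant

Let $I=[0,n)$ and $J=[0,n+q)$. Let $\Pi$ and $\Pi_J$ be the corresponding projections. On $\ell^2(I)$ define

$$\Lambda=(\Pi W^TW\Pi)^{1/2},\qquad Q=W\Lambda^{-1},\qquad\mathcal B=Q^TU\Pi=\Lambda^{-1}\Pi|W|\Pi. \tag{9}$$

The map $Q$ is an isometry into $\ell^2(J)$, with range of codimension $q$, and $\mathcal B$ is a contraction.

We shall need the bounds

$$\Pi|W|\Pi\gtrsim1/n,\qquad\Pi|W^T|\Pi\gtrsim1/n. \tag{10}$$

Under (B), Markov's inequality gives $\operatorname{Tr}\Pi1_{[0,t]}(|W|)\Pi\le\frac12$ with probability at least $1-2Cnt$. In that event $\Pi|W|\Pi\ge t/2$. So (10) holds with probability as close to one as we wish, for a suitable constant.

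If $d=q$, then (10) holds almost surely for large $n$ without (B). Indeed, by (6), any sequence $g$ equals $v$ times a coefficient whose increments are $c^{-1}u^TWg$. Hence (7) gives $\|g\|_I\lesssim\|g\|_{[-n,0)}+n\|Wg\|$. For $f\in\ell^2(I)$ take $g=1_{[0,t]}(|W|)f$, with $nt$ a small constant. Then $\|f-g\|\gtrsim\|f\|$, which implies (10).

By Egorov's theorem there is an event, of probability arbitrarily close to one, on which Lemma 3 holds uniformly and $\xi^Tc\xi+|\xi'|^2$ is uniformly equivalent to $\|f\|^2_{[-q,0)}$. Call $n$ *admissible* if (10) holds and this event occurs at the right end of $I$, for both $W$ and $W^T$. By stationarity, each large $n$ is admissible with probability close to one.

It therefore suffices to fix a typical realisation and let $n\to\infty$ through admissible values. We do so from now on. Constants may depend on these choices, but not on $n$.

**Proposition 4.** *We have*

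$$\det\mathcal B=n^{-d/4+o(1)},\qquad\|\Lambda^s\mathcal B^{-1}\Lambda^{-s}\|\le C_s\quad(0<s<1). \tag{11}$$

*In particular $\|\mathcal B^{-1}\|=n^{o(1)}$.*

*Proof.* Put $X=1-\Lambda^{-1/2}\Pi|W|\Pi\Lambda^{-1/2}$, so that $\mathcal B=\Lambda^{-1/2}(1-X)\Lambda^{1/2}$. Operator concavity gives $\Pi|W|\Pi\le\Lambda$. Thus $X\ge0$ and $1/n\lesssim\Lambda\lesssim1$. The last assertion then follows from (11) by taking $s$ small.

*Step 1: boundary forms.* The boundary of $I$ is $\partial=[-q,0)\cup[n,n+q)$. As coordinates of $p\in\mathbb R^\partial$ we use $(\zeta,\zeta')$. Here $\zeta\in\mathbb R^{2d}$ collects the vectors $c^{1/2}\xi$ at the two ends, and $\zeta'$ collects the vectors $\xi'$.

Let $m(\omega)[p]$ be the minimum of $\|Wf\|^2+\omega^2\|f\|^2$ subject to $f|_\partial=p$. It is the sum of $\omega^2\|p\|^2$, the forms of the two outer half-lines, and

$$m_{\rm in}(\omega)[p]=\min_{k\in\ell^2(I)}\big(\|W(k+p)\|_J^2+\omega^2\|k\|^2\big).$$

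With $Yp=Q^TWp$, completing the square gives

$$m_{\rm in}(\omega)=m_{\rm in}(0)+Y^T\omega^2(\Lambda^2+\omega^2)^{-1}Y. \tag{12}$$

Multiply minimisers by two cutoffs of slope $O(1/n)$, with well separated supports, each equal to one near one end. This shows that $m_{\rm in}$ and the direct sum of the two inward half-line forms bound each other within a factor $(1+C/(n\omega))^2$. Lemma 3 therefore gives, as $\omega\to0$ and $n\omega\to\infty$,

$$
\begin{gathered}
m_{\rm in}[\zeta,0]=(1+o(1))\omega|\zeta|^2,\qquad m[\zeta,0]=(2+o(1))\omega|\zeta|^2,\\
m[\zeta,\zeta']\ge(2-o(1))\omega|\zeta|^2.
\end{gathered} \tag{13}
$$

It also gives, for all $\omega\ge1/n$,

$$m[\zeta,\zeta']\gtrsim|\zeta'|^2,\qquad m_{\rm in}[\zeta,\zeta']\lesssim\omega|\zeta|^2+|\zeta'|^2. \tag{14}$$

*Step 2: $X$ is bounded away from one.* For $f\in\ell^2(I)$,

$$\omega^2\Big\langle f,\frac{|W|^2}{|W|^2+\omega^2}f\Big\rangle=\min_g\mathcal E(g),\qquad\mathcal E(g)=\omega^2\|f-g\|^2+\|Wg\|^2 .$$

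Restricting $g$ to $\ell^2(I)$ replaces $|W|$ by $\Lambda$. We compare the two minima for $\omega\ge1/n$, as in the real interpolation method.

Let $g$ have boundary coordinates $(\zeta,\zeta')$. Since $f$ vanishes outside $I$, Lemma 3 on the outer half-lines gives $\omega|\zeta|^2+|\zeta'|^2\lesssim\mathcal E(g)$ for small $\omega$. For the remaining $\omega$ this follows from $\omega^2\|g\|_\partial^2\le\mathcal E(g)$. Let $k$ be the minimiser defining $m_{\rm in}(\omega)[g|_\partial]$. By (14), $\mathcal E(\Pi g-k)\lesssim\mathcal E(g)$. So the two minima are comparable.

Now use

$$t=\frac2\pi\int_0^\infty\frac{t^2}{t^2+\omega^2}\,d\omega. \tag{15}$$

The range $\omega<1/n$ contributes at most $1/n$. Thus $\Lambda\lesssim\Pi|W|\Pi+1/n\lesssim\Pi|W|\Pi$ by (10). For some $\delta>0$ independent of $n$, we obtain

$$0\le X\le1-\delta. \tag{16}$$

*Step 3: the kernel in logarithmic energy.* The Schur complement formula reads

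$$\Pi(|W|^2+\omega^2)^{-1}\Pi-(\Lambda^2+\omega^2)^{-1}=\frac{\Lambda}{\Lambda^2+\omega^2}\,Ym(\omega)^{-1}Y^T\frac{\Lambda}{\Lambda^2+\omega^2}.$$

Setting $\omega=e^\tau$ and using (15), we find

$$X=\int_{\mathbb R}x_\tau x_\tau^T\,d\tau,\qquad x_\tau=\sqrt{\tfrac2\pi}\,\frac{\omega^{3/2}\Lambda^{1/2}}{\Lambda^2+\omega^2}\,Ym(\omega)^{-1/2}.$$

The operator $K$ with matrix kernel $K(\tau,\tau')=x_\tau^Tx_{\tau'}$ has the same nonzero spectrum as $X$.

By (12), $x_\tau$ equals $(\pi\cosh(\log\Lambda-\tau))^{-1/2}$ times a contraction. Hence, for $|\beta|<\frac12$,

$$
\begin{gathered}
e^{-\beta(\tau+\tau')}\|x_\tau^T\Lambda^{2\beta}x_{\tau'}\|\lesssim e^{-(1/2-|\beta|)|\tau-\tau'|},\\
\|x_\tau\|^2\lesssim e^{-\operatorname{dist}(\tau,[-\log n,0])}.
\end{gathered} \tag{17}
$$

Let $P$ select the coordinate $\zeta$, and put $N_\tau=(2\omega)^{1/2}Pm(\omega)^{-1/2}$. In the regime of (13), $N_\tau N_\tau^T\to1_{2d}$. For $\omega\ge1/n$, (14) gives $x_\tau=y_\tau N_\tau+x_\tau'$, where

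$$y_\tau=\frac{\omega\Lambda^{1/2}}{\sqrt\pi(\Lambda^2+\omega^2)}YP^T,\qquad\|x_\tau'\|^2\lesssim r(\tau):=\operatorname{tr}Y^T\frac{\omega^3\Lambda}{(\Lambda^2+\omega^2)^2}Y .$$

We have $\int r\,d\tau=\frac\pi4\operatorname{tr}Y^TY\lesssim1$ and $|r'|\le3r$. So the set on which $r$ exceeds any fixed positive number is covered by boundedly many unit intervals.

Let $\nu$ be the matrix spectral measure of $\Lambda$ for the vectors $YP^T$. By (14), $m_{\rm in}(0)[\zeta,0]\lesssim|\zeta|^2/n$. Thus (12) and (13) give

$$\int\frac{\omega^2}{t^2+\omega^2}\,\nu(dt)=\omega\,(1_{2d}+o(1)).$$

The functions $(1+t^2)/(t^2+\mu^2)$, $\mu>0$, span a dense subspace of $C[0,\infty]$. It follows that $\omega^{-1}\nu(\omega\,dt)\to\frac2\pi1_{2d}\,dt$ when tested against any $F$ with $(1+t^2)F\in C[0,\infty]$. Consequently, in the regime of (13) and uniformly for bounded $\tau-\tau'$,

$$y_\tau^Ty_{\tau'}=\kappa(\tau-\tau')1_{2d}+o(1),\qquad\kappa(\tau)=\frac{\tau}{\pi^2\sinh\tau},\qquad\hat\kappa(p)=\frac1{1+\cosh\pi p}.$$

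We summarise. Given $\eta,\ell>0$, there is a union $S$ of boundedly many unit intervals with the following property. If $\tau,\tau'\notin S$ and $|\tau-\tau'|\le\ell$, then either both lie outside $[-\log n,0]$ and $\|K(\tau,\tau')\|\le\eta$, or both lie inside and

$$\|K(\tau,\tau')-\kappa(\tau-\tau')N_\tau^TN_{\tau'}\|\le\eta,\qquad\|N_\tau N_\tau^T-1_{2d}\|\le\eta. \tag{18}$$

*Step 4: the determinant.* Write $\operatorname{Tr}X^k$ as the cyclic integral of $k$ factors $K$. By (17), configurations with $\tau_1\in S$ or $\tau_1\notin[-\log n,0]$ contribute $O(1)$, and likewise for the other variables. Configurations of diameter greater than $\ell$ contribute $\log n$ times a quantity tending to zero as $\ell\to\infty$. On the rest we use (18). Letting $n\to\infty$, then $\eta\to0$, then $\ell\to\infty$, gives

$$\frac{\operatorname{Tr}X^k}{\log n}\longrightarrow\frac{2d}{2\pi}\int_{\mathbb R}\hat\kappa(p)^k\,dp .$$

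By (16), $\operatorname{Tr}X^k\le(1-\delta)^{k-1}\operatorname{Tr}X$. We may therefore sum the logarithmic series:

$$\frac{\log\det(1-X)}{\log n}\longrightarrow\frac d\pi\int_{\mathbb R}\log\frac{\cosh\pi p}{1+\cosh\pi p}\,dp=-\frac d4 .$$

The last integral follows by integrating $\sin a\int_{\mathbb R}(\cosh t+\cos a)^{-1}dt=2a$ over $0<a<\pi/2$.

*Step 5: the inverse.* Put $\beta=s-\frac12$. Define $\varrho$ by $\varrho(0)=0$, with $\varrho'=0$ within distance $\ell$ of $S$ and $\varrho'=\beta$ elsewhere. Then $\varrho(\tau)-\beta\tau$ is bounded uniformly in $n$.

The symmetric part $\tilde K$ of $e^\varrho Ke^{-\varrho}$ has kernel $\cosh(\varrho(\tau)-\varrho(\tau'))K(\tau,\tau')$. Compress it to an interval of length $\ell$. If the interval meets $S$, then $\varrho$ is constant there, and the norm is at most $1-\delta$. Otherwise Step 3 and the Schur test bound the norm by

$$\int\kappa(\tau)\cosh(\beta\tau)\,d\tau+C_\ell\eta=\frac1{1+\cos\pi\beta}+C_\ell\eta .$$

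The first term on the right is less than one.

Averaging these compressions over all translates multiplies the kernel by $(1-|\tau-\tau'|/\ell)_+$. By (17), this changes $\tilde K$ by $O(1/\ell)$ in norm. Choose $\ell$ large and then $\eta$ small. Then $\tilde K\le1-\delta'$ for some $\delta'>0$, and hence

$$\|e^{\beta\tau}\varphi\|\lesssim\|e^{\beta\tau}(1-K)\varphi\|$$

whenever the left side is finite.

Apply this to $\varphi(\tau)=x_\tau^T(1-X)^{-1}f$, which satisfies

$$((1-K)\varphi)(\tau)=x_\tau^Tf,\qquad(1-X)^{-1}f=f+\int x_\tau\varphi(\tau)\,d\tau .$$

By (17) and the Schur test, the maps $\psi\mapsto\int e^{\mp\beta\tau}\Lambda^{\pm\beta}x_\tau\psi(\tau)\,d\tau$ are uniformly bounded from $L^2$ to $\ell^2(I)$. Therefore $\|\Lambda^\beta(1-X)^{-1}f\|\lesssim\|\Lambda^\beta f\|$, which is the second part of (11). ∎

### 3.3 Comparison with the correlators

Write $s_1\ge s_2\ge\cdots$ for singular values. Each submatrix $M$ in the definition of $\mathcal C_n$ is a contraction. Extended by zero, it differs from $Q\mathcal B\Pi$ by an operator of bounded rank. Thus $s_{i+r}(M)\le s_i(\mathcal B)$ for a fixed $r$, and

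$$|\det M|\le\det\mathcal B\,\|\mathcal B^{-1}\|^{O(1)}=n^{-d/4+o(1)}. \tag{19}$$

For the lower bound, let $T=\Pi U\Pi$ and $\tilde T=\Pi_JU\Pi$. Since $\mathcal B=Q^T\tilde T$, interlacing gives $s_i(T)\ge s_{i+q}(\tilde T)\ge s_{i+q}(\mathcal B)$. Hence

$$\prod_{i\le n-q}s_i(T)\ge n^{-d/4-o(1)},\qquad s_{n-q}(T)\ge s_n(\tilde T)\ge n^{-o(1)}. \tag{20}$$

The transposed proposition shows that the submatrix of $U$ with rows $I$ and columns $J'=[-q,n)$ also has least singular value at least $n^{-o(1)}$.

Consider the submatrix with rows $J$ and columns $J'$. Bring its block $T$ to diagonal form by orthogonal transformations, and eliminate the $n-q$ largest singular values by a Schur complement. What remains is a matrix of $q\times q$ blocks,

$$M'=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix},\qquad\|M'\|\le n^{o(1)}.$$

Here $M_{11}$ contains the $q$ smallest singular values of $T$. Only $M_{22}$ is affected by the elimination.

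Let $F_1(M')$ be the largest modulus of a minor containing $M_{11}$. Let $F_2(M')$ be the smaller of the least singular values of the first block row and the first block column. We have shown that $F_2(M')\ge n^{-o(1)}$, and by construction

$$\mathcal C_n\ge F_1(M')\prod_{i\le n-q}s_i(T).$$

For any matrix of this size, $F_2>0$ implies $F_1>0$. To see this, let $k=\dim\ker M_{11}$. Choose $k$ rows of $M_{21}$ which are jointly injective on this kernel, and $k$ columns of $M_{12}$ which span a complement of the range of $M_{11}$. The resulting bordered matrix is invertible.

Łojasiewicz's inequality [14, §2.6] states the following. If $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_2$ vanishes wherever $F_1$ does, then $|F_2|^N\lesssim|F_1|$ for some $N$. Apply this on the unit ball of $2q\times2q$ matrices, and rescale. We obtain $F_1(M')\ge n^{-o(1)}$. Together with (19) and (20), this proves the assertions about $\mathcal C_n$ in Theorem 2.

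### 3.4 The case $d=q$

By (19) and (20), it remains to prove that $\|T^{-1}\|=n^{o(1)}$. The statement for $\alpha_-$ then follows by transposition and stationarity.

For $\phi:\mathbb R\to\mathbb R^d$ write $\phi_n(j)=n^{-1/2}\phi(j/n)$. Let

$$\mathsf H\phi(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\phi(t')}{t'-t}\,dt'.$$

**Lemma 5.** *If $d=q$ and $\phi\in C_c^\infty$, then $\|U(v\phi_n)-u(\mathsf H\phi)_n\|_J\to0$.*

The proof is in Appendix B.

Fix $0<s<\frac14$ and let $g\in\ker\tilde T^T\subset\ell^2(J)$. Its component $g_0=g-QQ^Tg$ is the restriction to $J$ of an element of $\mathcal U$. Since $\mathcal B^TQ^Tg=-\tilde T^Tg_0$, Proposition 4 gives $\|(n\Lambda)^{-s}Q^Tg\|\lesssim\|g_0\|$. Normalise $\|g_0\|=1$. Then $\|g\|\lesssim n^s$, and for every sequence $F$,

$$|\langle g,F\rangle|\lesssim\|F\|_J+\|(n\Lambda)^sQ^TF\|\le\|F\|_J+\|F\|_J^{1-s}\,\|nW^TF\|_I^s. \tag{21}$$

We claim that, for large $n$, every such $g$ satisfies

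$$\|g\|_{[n,n+q)}\ge n^{-2s}. \tag{22}$$

Suppose that this fails along a sequence. Choose a uniformly bounded function $\theta$, of slope at most $1/n$, with $\theta(j)=j/n$ on $[-q,n+q)$. We first show that $\|\theta g\|\lesssim1$.

Put

$$\mathbf W=\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad\Gamma=1+n|\mathbf W|.$$

The off-diagonal blocks of $\operatorname{sgn}\mathbf W$ are $U$ and $U^T$. We have

$$\|\Gamma^s[\operatorname{sgn}\mathbf W,\theta]\Gamma^s\|\lesssim1. \tag{23}$$

To prove (23), split off $\frac2\pi\arctan(n\mathbf W)=\frac1\pi\int_{|\omega|\ge1/n}(\mathbf W-i\omega)^{-1}d\omega$, the integral being symmetric at infinity. Since $\|[\mathbf W,\theta]\|\lesssim1/n$, its contribution is at most a constant times

$$\int_{1/n}^\infty\frac{(n\omega)^{2s}}{n\omega^2}\,d\omega\lesssim1 .$$

The remainder is a function of $\mathbf W$ bounded by $C\Gamma^{-1}$. Its contribution is bounded because $\Gamma^{\pm s}\theta\Gamma^{\mp s}$ is bounded, by interpolation between the exponents $0$ and $1$.

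Since $Q\Lambda^2Q^T\le WW^T$, operator monotonicity gives $\|\Lambda^sQ^TF\|\le\||W^T|^sF\|$. So (21) implies $\|\Gamma^{-s}g\|\lesssim1$, with $g$ placed in the first component.

Let $\Lambda',Q'$ be the operators (9) for $W^T$. The range of $Q'$ lies in $\ell^2(J')$. The transposed proposition gives

$$\|\theta\Pi g\|\lesssim\|(n\Lambda')^sQ'^TU^T\theta\Pi g\| .$$

We decompose

$$U^T\theta\Pi g=\theta U^Tg+[U^T,\theta]g-U^T\theta(g-\Pi g).$$

The first term vanishes on $I$, so its norm on $J'$ is $O(n^{s-1})$. The third has norm $O(n^{-2s})$ by assumption. Both remain bounded after multiplication by $n^s$. The contribution of the second term is bounded by (23), together with $\|\Lambda'^sQ'^TF\|\le\||W|^sF\|$. Hence $\|\theta g\|\lesssim1$.

By (7), along a subsequence there are $\psi\in L^2((0,1);\mathbb R^d)$ and a unit vector $e$ such that

$$\langle\theta g,u\phi_n\rangle\to\langle\psi,\phi\rangle\quad(\phi\text{ continuous}),\qquad n^{-1/2}\sum_ju(j)^Tg(j)\to e .$$

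Take $\phi\in C_c^\infty(0,1)$. Then $\langle g,U(v(t\phi)_n)\rangle=0$. The difference

$$F=U(v(t\phi)_n)-u(\mathsf H(t\phi))_n$$

tends to zero on $J$ by Lemma 5. It also satisfies $\|nW^TF\|_I\lesssim1$, because $W^TU=U^TW$, $Wv=0$ and $W^Tu=0$. By (21), $\langle g,F\rangle\to0$. Since $\mathsf H(t\phi)=t\,\mathsf H\phi+\frac1\pi\int\phi$, we conclude that

$$\langle\psi,\mathsf H\phi\rangle+\frac1\pi\,e\cdot\!\int\phi=0 .$$

Thus the finite Hilbert transform of $\psi$ is a nonzero constant on $(0,1)$. By Tricomi's inversion theorem [15, §4.3], an $L^2$ function with constant finite Hilbert transform must have the form $(e_1+e_2t)/\sqrt{t(1-t)}$. No nonzero function of this form is square integrable. This contradiction proves (22).

Finally, write $f\in\ell^2(I)$ as $f=g+k$, with $g\in\ker\tilde T^T$ and $k\in\operatorname{ran}\tilde T$. By (20), $\|k\|\lesssim n^s\|T^Tf\|$. On $[n,n+q)$ we have $g=-k$, so (22) gives $\|g\|\lesssim n^{3s}\|k\|$. Therefore $\|T^{-1}\|\lesssim n^{4s}$. As $s$ is arbitrarily small, Theorem 2 follows. ∎

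The exponent thus depends only on the number $d$ of extended zero-energy solutions. Their velocities, which are the entries of $c$, cancel from the limiting kernel $\kappa$, because stationarity makes the two sides of a cut agree in (8). For an isotropic chain at almost every field, the Lyapunov spectrum counts these solutions. It takes over the role played in [1] by the discontinuities of the symbol.

## Appendix A. Half-line energies

We prove Lemma 3.

For $w\in\mathcal U^\pm$ and $f\in\ell^2(\mathbb Z)$, sum (6) over the half-line on which $w$ is square summable. This bounds $|[w,f]_0|$ by a constant times $\|Wf\|$. These pairings determine $\xi'$, which proves the last assertion. By reflection, it is enough to prove (8) for $m_+$.

*Lower bound.* Put $\phi(j)=-c^{-1}[u,f]_j$. Then $\phi(0)=\xi$, and (6) gives

$$c\,(\phi(j+1)-\phi(j))=u(j)^T(Wf)(j). \tag{24}$$

On $[j-q,j)$, the difference $f-v\phi(j)$ is determined by the pairings $[w,f]_j$ with $w\in\mathcal U^\pm$. Use (6) to move each pairing to $j\pm\ell$, where $w$ is small. By stationarity, for every $\eta>0$ we can choose $\ell$ and $C_\eta$ so that, with probability at least $1-\eta$, all $f$ satisfy

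$$
\begin{aligned}
|f(j-1)-v(j-1)\phi(j)|\le{}&C_\eta\|Wf\|_{[j-\ell,j+\ell)}\\
&+\eta\|f\|_{[j-\ell-q,j-\ell)}+\eta\|f\|_{[j+\ell-q,j+\ell)} .
\end{aligned}
$$

Call such sites $j$ good. Summing squares gives

$$\Big(\sum_{j\ge\ell+q,\ j\text{ good}}|v(j-1)\phi(j)|^2\Big)^{1/2}\le(1+C\eta)\|f\|_{[0,\infty)}+C_\eta'\|Wf\|_{[0,\infty)}. \tag{25}$$

By the ergodic theorem, the contribution of the other sites to the mean of $|v|^2$ tends to zero with $\eta$.

Take any sequence $\omega\to0$ and sequences $f=f_\omega$ with $|\xi|=1$ and half-line energy $O(\omega)$. Set $\Phi_\omega(t)=\phi(\lfloor t/\omega\rfloor)$. By (24) and (7),

$$|c(\Phi_\omega(t')-\Phi_\omega(t))|^2\le(t'-t+o(1))\,\omega^{-1}\|Wf\|^2_{[\lfloor t/\omega\rfloor,\lfloor t'/\omega\rfloor)},$$

uniformly for $t<t'$ in compact sets. A subsequence therefore converges locally uniformly to a function $\Phi$. Summing over partitions gives

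$$\int_0^\infty|c\Phi'|^2\le\liminf\omega^{-1}\|Wf\|_{[0,\infty)}^2 .$$

From (25) and (7), letting first $\omega\to0$ and then $\eta\to0$, we also get

$$\int_0^\infty|\Phi|^2\le\liminf\omega\|f\|_{[0,\infty)}^2 .$$

Finally,

$$\int_0^\infty(|c\Phi'|^2+|\Phi|^2)\ge-2\int_0^\infty\Phi^Tc\Phi'=\Phi(0)^Tc\,\Phi(0).$$

As the sequences were arbitrary, this proves the lower bound uniformly in the data.

*Upper bound.* Let $f$ be the minimiser for the data $(\xi,0)$, and put $w=1_{[0,\infty)}Wf$. The Euler–Lagrange equation is $W^Tw=-\omega^2f$ on $[0,\infty)$. On $[0,q)$, the sequence $w$ agrees with an element of $\mathcal U$. Let $ua$ be its $\mathcal U^0$ component. Summing (6) gives

$$m_+=[w,f]_0=-a^Tc\,\xi .$$

The lower bound, applied to $W^T$, gives

$$\omega^2m_+=\|W^Tw\|^2_{[0,\infty)}+\omega^2\|w\|^2\ge(1-o(1))\,\omega\,a^Tca .$$

By Cauchy–Schwarz, $m_+^2\le(1+o(1))\,\omega\,m_+\,\xi^Tc\xi$, as required. ∎

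## Appendix B. The continuum limit when $d=q$

We prove Lemma 5. By (7), the maps $\phi\mapsto u\phi_n$ and $\phi\mapsto v\phi_n$ asymptotically preserve inner products on $C_c(\mathbb R;\mathbb R^d)$. By density, they define convergence of lattice vectors to elements of $L^2$.

For $\phi\in C_c^\infty$, let $f$ be the solution of $nWf=u(c\phi')_n$ which vanishes near $-\infty$. Since $d=q$, (24) gives

$$f(j)=n^{-1/2}v(j)\,\frac1n\sum_{k\le j}c^{-1}u(k)^Tu(k)\,c\,\phi'(k/n)=n^{-1/2}v(j)\big(\phi(j/n)+o(1)\big),$$

uniformly in $j$. Multiply $f$ by $\chi(j/n)$, where $\chi\in C_c^\infty$ equals one near the support of $\phi$. The resulting vector $f_n$ satisfies

$$\|f_n-v\phi_n\|\to0,\qquad\|nWf_n-u(c\phi')_n\|\to0 .$$

The same construction applies to $W^T$, with $u$ and $v$ interchanged and with $-c\phi'$ in place of $c\phi'$.

Thus $n\mathbf W$ converges in the graph sense on $C_c^\infty$ to

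$$\mathbf W_0=\begin{pmatrix}0&c\,\partial_t\\-c\,\partial_t&0\end{pmatrix}.$$

Since $C_c^\infty$ is a core and the resolvents are uniformly bounded, the resolvents converge strongly. By the Stone–Weierstrass theorem, so do all continuous functions of these operators which vanish at infinity. The spectral measures of $\mathbf W_0$ have no atom at zero, so the convergence extends to the sign function. The polar part of $c\,\partial_t$ is $\mathsf H$, and the lemma follows. ∎

## References

1. J. Hutchinson, J. P. Keating and F. Mezzadri, *Random matrix theory and critical phenomena in quantum spin chains*, Phys. Rev. E 92 (2015).
2. P. Deift, A. Its and I. Krasovsky, *Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher–Hartwig singularities*, Ann. of Math. 174 (2011).
3. J. Hutchinson and N. G. Jones, *Fisher Hartwig determinants, conformal field theory and universality in generalised XX models*, arXiv:1603.05612.
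4. N. G. Jones and R. Verresen, *Asymptotic correlations in gapped and critical topological phases of 1D quantum systems*, arXiv:1805.06904.
5. R. Sims and S. Warzel, *Decay of determinantal and Pfaffian correlation functionals in one-dimensional lattices*, Commun. Math. Phys. 347 (2016).
6. M. Gallone and V. Mastropietro, *Universality in the 2d quasi-periodic Ising model and Harris–Luck irrelevance*, Commun. Math. Phys. 405 (2024), 235.
7. D. Chelkak, C. Hongler and R. Mahfouf, *Magnetization in the zig-zag layered Ising model and orthogonal polynomials*, arXiv:1904.09168.
8. M. Gebert, H. Küttler, P. Müller and P. Otte, *The exponent in the orthogonality catastrophe for Fermi gases*, J. Spectr. Theory 6 (2016).
9. S. Kotani and B. Simon, *Stochastic Schrödinger operators and Jacobi matrices on the strip*, Commun. Math. Phys. 119 (1988).
10. P. Deift and B. Simon, *Almost periodic Schrödinger operators III*, Commun. Math. Phys. 90 (1983).
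11. E. Lieb, T. Schultz and D. Mattis, *Two soluble models of an antiferromagnetic chain*, Ann. Phys. 16 (1961).
12. W. Craig and B. Simon, *Subharmonicity of the Lyaponov index*, Duke Math. J. 50 (1983).
13. D. H. Dunlap, H.-L. Wu and P. W. Phillips, *Absence of localization in a random-dimer model*, Phys. Rev. Lett. 65 (1990).
14. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
15. F. G. Tricomi, *Integral Equations*, Interscience, 1957.
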